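# Voting Ranks: Optimal Leaf Votes for Stacked Evidence Trees under Worst-Case Clutter

Claude

*Autonomous unpublished manuscript*

## Abstract

*Stacked evidence trees classify an image by summing the class histograms of the leaves that its descriptors reach. Since a second-level classifier interprets the sum, a leaf could contribute any vector. We ask which vector is best when some descriptors are arbitrary clutter. We consider all fixed functions of the normalized leaf histogram, assume that the histograms are exact, and take the worst case over problems with $K\ge3$ classes at total variation distance at least $\Delta$. For $\Delta<1/2$, voting decisions tolerates no clutter, and voting evidence tolerates a clutter-to-signal ratio of order $\Delta^2/K$. Voting the ranks of the classes tolerates $\Delta/(K-1)$. For $\Delta\le1/K$ we prove that this is exactly optimal among votes with $K-1$ degrees of freedom. For $K\ge4$, the rank vote is the only one that is optimal for all such $\Delta$, up to an affine map and the treatment of ties. We also analyze longer votes. With $m$ degrees of freedom, $K-1\le m\le\binom K2$, the best tolerance is $\Delta(m/K^2+\Delta)$ up to a factor $O(\log^2K)$. Keeping a constant fraction of the separation between arbitrarily similar classes requires $\Omega(K^2)$ features.*

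## 1. Introduction

Fine-grained categorization depends on small differences between the descriptor distributions of the classes. A few descriptors from debris or an unfamiliar background can outweigh these differences. How much damage they do depends on how the descriptors of an image are pooled.

Martínez-Muñoz et al. [12] pool with *evidence trees*. Each descriptor reaches a leaf and votes with that leaf's class histogram, and a stacked classifier receives the total. The authors report that this beats voting the leaf's majority class, and they support the finding with a two-class model. They also point out that the stacked classifier needs only one feature per class and descriptor type, whereas their dictionary needs thousands.

The architecture raises a question that the comparison of two rules leaves open. A stacked classifier does not need its inputs to be probabilities, or even to be indexed by classes. *Among all $m$-dimensional functions of the leaf histogram, which one should a leaf vote, and what is lost by keeping $m$ small?*

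Several lines of work come close. Ho et al. [6] combine classifiers by their rankings, including the Borda count, and Kittler et al. [10] compare sum, product and majority rules. These works study particular rules. Huber [7] solves robust testing between two classes. For $K$ classes, the $\binom K2$ Scheffé statistics preserve every pairwise total variation distance [4]. Kamath et al. [9] preserve one sixth of every distance with $\tilde O(K^{3/2})$ statistics, chosen after inspecting the class distributions. In social choice, Young [13] axiomatizes the Borda count, and it is known to be essentially the only positional rule determined by pairwise tallies [3]. Baharad and Nitzan [1] show that it respects supermajorities above $(K-1)/K$, which is also the threshold for the absence of majority cycles [5]. We know of no earlier optimization over all votes of a given dimension.

In this paper we carry out that optimization for worst-case clutter, with exact histograms and $K\ge3$ classes separated by $\Delta$. Decisions and evidence both have $K-1$ degrees of freedom. For $\Delta\le1/K$, the best vote of that size discards the magnitudes in the histogram and keeps only their order (Theorem 1). We call it "Voting Ranks". Its guarantee exceeds that of evidence by a factor of at least $1/(4\Delta)$. For $K-1\le m\le\binom K2$ and every $\Delta$, we determine the best guarantee up to logarithmic factors (Theorem 2). One consequence is that no fixed vote can match the $\tilde O(K^{3/2})$ statistics of [9]. The impossibility proofs allow arbitrary votes, with no assumption of symmetry, continuity or boundedness.

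Sec. 2 defines votes, and Sec. 3 defines their tolerance to clutter. Sec. 4 evaluates specific votes. Sec. 5 proves the limits that hold for all votes, and Sec. 6 concludes.

## 2. Leaf Votes

Throughout, $K\ge3$ and logarithms are natural unless a base is shown. A *problem* is a list of distributions $P_1,\dots,P_K$ on a finite set of leaves, where each leaf has positive probability under some class. Here $P_k(\ell)$ is the probability that a class-$k$ descriptor reaches leaf $\ell$. The *separation* of the problem is $\min_{i\ne j}\mathrm{TV}(P_i,P_j)$, where TV is total variation distance. With balanced classes and unlimited training data, leaf $\ell$ stores the normalized histogram

$$h_\ell[k]=\frac{P_k(\ell)}{\sum_jP_j(\ell)} .$$

A *vote* is any function $\phi$ from normalized histograms to real vectors. Its *dimension* is that of the affine hull of its range. The vote is fixed in advance, while the stacked classifier may depend on the problem. For a nonzero nonnegative vector $y$, we write $\phi(y)$ for the vote of its normalization. We will use five votes.

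**Decisions:** the indicator vector of the largest entry of $h$.

**Evidence:** the histogram $h$ itself.

**Ranks:** the Borda scores $r_k(h)=\#\{j:h[j]<h[k]\}+\frac12\#\{j\ne k:h[j]=h[k]\}$.

**Log evidence:** the differences $\log(1+Kh[k])-\log(1+Kh[K])$ for $k<K$.

**Block ranks:** split the classes into $s\ge2$ blocks of nearly equal size, and for every two blocks list the ranks computed within their union.

The first four have dimension $K-1$. The last has dimension at most $(s-1)K-\binom s2$.

## 3. Classification under Clutter

An image of class $k$ consists of $d$ independent descriptors with leaf distribution $(1-\varepsilon)P_k+\varepsilon Q$. The clutter distribution $Q$ is an arbitrary distribution on the leaves, and it may change from image to image. The uninformative descriptors of [12] have a fixed distribution and count as part of $P_k$. We call $\kappa=\varepsilon/(1-\varepsilon)$ the *clutter ratio*. The stacked classifier sees the average vote $H$ of the $d$ descriptors.

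A *score* is a real affine function $f$ of the vote. Its *oscillation* on a set of leaves is its maximum minus its minimum there. Write $P_kf=\sum_\ell P_k(\ell)f(h_\ell)$. The *tolerance* of a vote on a problem is

$$t=\min_{i\ne j}\ \max\{P_if-P_jf:\ f\text{ is a score with oscillation at most }1\text{ on the leaves}\}.$$

The following standard duality argument explains the name.

**Lemma 1.** If $\kappa<t$, some stacked classifier has error at most $(K-1)\exp[-d(1-\varepsilon)^2(t-\kappa)^2/2]$ for every class and every $Q$. If $\kappa\ge t$, then two classes, each with suitable clutter, have the same expected vote.

*Proof:* Suppose $\kappa<t$. For each pair $i<j$, take a maximizing score and shift it into $[0,1]$. Its mean is at least $(1-\varepsilon)P_if$ under class $i$ and at most $(1-\varepsilon)P_jf+\varepsilon$ under class $j$. These bounds differ by at least $(1-\varepsilon)(t-\kappa)$. Compare $i$ with $j$ by thresholding the average score at their midpoint, and output a class that wins all its comparisons if there is one. Hoeffding's inequality and a union bound give the error estimate.

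Suppose $\kappa\ge t$. The set $D=\{Q'\phi-Q\phi\}$, over all distributions $Q,Q'$ on the leaves, is compact, convex and symmetric. Its support function at $a$ is the oscillation of $\langle a,\phi\rangle$. Hence $P_i\phi-P_j\phi\in tD\subseteq\kappa D$ for a minimizing pair. Rearranging gives $(1-\varepsilon)P_i\phi+\varepsilon Q\phi=(1-\varepsilon)P_j\phi+\varepsilon Q'\phi$. □

In the second case $H$ has the same limit under both classes as $d\to\infty$, so no fixed continuous function of $H$ distinguishes them in the limit.

The *guarantee* $G_\phi(\Delta)$ is the infimum of the tolerance of $\phi$ over all problems with separation at least $\Delta$, where $0<\Delta\le1$. A classifier that sees the full dictionary histogram of leaf counts can use every function of the leaf as a score, so its tolerance equals the separation. Thus $G_\phi(\Delta)/\Delta\le1$ is the fraction of the separation that survives voting.

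## 4. Results for Specific Votes

We begin with the two votes of [12]. A leaf is *private* to a class if no other class reaches it.

**Proposition 1.** Let $\Delta<1/2$. Decisions have guarantee $0$, and the guarantee of evidence lies between $2\Delta^2/K$ and $2\Delta^2/(K-2)$.

*Proof:* For evidence, the score $f=h[i]-h[j]$ has oscillation at most 2. By Cauchy–Schwarz,

$$P_if-P_jf=\sum_\ell\frac{(P_i(\ell)-P_j(\ell))^2}{\sum_kP_k(\ell)}\ge\frac{4\Delta^2}{K}.$$

This proves the lower bound.

For the other claims, give each class $k\ge3$ two leaves $k^+,k^-$, each with $P_k$-mass $1/2$. Put $P_1(k^+)=P_2(k^-)=\Delta/(K-2)$. Classes 1 and 2 put their remaining mass $1-\Delta$ on one shared leaf. The separation is $\Delta$. Both $k^+$ and $k^-$ decide for $k$, so classes 1 and 2 have the same expected decision vote.

Their expected evidence votes differ by $\theta(\mathbf e_1-\mathbf e_2)$, where $\theta=2\Delta^2/(K-2+2\Delta)$ and $\mathbf e_k$ is a unit vector. Now move a fraction $\eta$ of every class to a new private leaf, which does not decrease the separation. The vectors $\mathbf e_1$ and $\mathbf e_2$ then occur as votes, so the tolerance is at most $(1-\eta)\theta+\eta$. Let $\eta\to0$. □

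In this example the differences between classes 1 and 2 lie in leaves where a third class is common. Evidence gives those leaves little weight, while clutter in a pure leaf receives full weight. Ranks limit this imbalance.

**Proposition 2.** For every $\Delta$, ranks have guarantee at least $\Delta/(K-1)$, and log evidence has guarantee at least $\Delta^2/\log(K+1)$. For $K-1\le m\le\binom K2$, some block-rank vote of dimension at most $m$ has guarantee at least $\Delta m/(4K^2)$.

*Proof:* The score $f=r_i-r_j$ has oscillation at most $2(K-1)$. It is at least $1$ where $P_i(\ell)>P_j(\ell)$ and at most $-1$ where $P_i(\ell)<P_j(\ell)$. So $P_if-P_jf\ge2\Delta$, which proves the first claim.

For log evidence, take $f=\log(1+Kh[i])-\log(1+Kh[j])$, with oscillation at most $2\log(K+1)$. Let $\bar P=\frac1K\sum_kP_k$. Since the logarithmic mean is at most the arithmetic mean, Cauchy–Schwarz gives

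$$P_if-P_jf=\sum_\ell(P_i-P_j)\log\frac{\bar P+P_i}{\bar P+P_j}\ge\sum_\ell\frac{(P_i-P_j)^2}{\bar P+(P_i+P_j)/2}\ge2\Delta^2 .$$

For block ranks, take $s=1+\lfloor(m+1)/K\rfloor$. Then $2\le s\le K$, and the dimension is at most $(s-1)K-1\le m$. Any two classes lie in a union of two blocks, which has size at most $4K/s\le4K^2/m$. Apply the first argument within that union. □

## 5. Limits on All Votes

### 5.1. Reduction to Comparisons

The stacked classifier may use different scores on different problems. We first show that this freedom does not help in the worst case. An *$(i,j)$-probe* is a pair $(y,y')$ of nonnegative vectors with

$$y_i-y_j=y'_j-y'_i=\Delta,\qquad y_k+y'_k\le1-\Delta\quad\text{for all }k .$$

**Lemma 2.** Given finitely many $(i,j)$-probes, there is one score $f$ that has oscillation at most 1 on all their vectors and satisfies $f(y)-f(y')\ge G_\phi(\Delta)/\Delta$ for each probe.

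*Proof:* Give the probes $(y^s,y'^s)$ positive weights $\lambda_s$ that sum to 1. Create leaves whose vectors of class masses are $\lambda_sy^s$ and $\lambda_sy'^s$. Every class has mass at least $\Delta$ left over, and classes $i$ and $j$ have equal amounts. Put their remainders on one shared leaf, and put every other remainder on a private leaf.

This problem has separation $\Delta$. So some score with oscillation at most 1 satisfies

$$\Delta\sum_s\lambda_s\big(f(y^s)-f(y'^s)\big)\ge G_\phi(\Delta).$$

As $f$ ranges over scores with oscillation at most 1 on the probe vectors, the vectors $(f(y^s)-f(y'^s))_s$ form a compact polytope. By continuity, its maximum in direction $\lambda$ is at least $G_\phi(\Delta)/\Delta$ for every probability vector $\lambda$. The minimax theorem completes the proof. □

Let $V$ be a linear space of antisymmetric $K\times K$ matrices. We say that $V$ has *margin $\rho$ on $N$ positions* if for every $x\in\{1,\dots,N\}^K$ there is a $v\in V$ with

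$$\rho\le v_{ij}\le1\qquad\text{whenever }x_i>x_j .$$

**Lemma 3.** Let $\phi$ have dimension at most $m$, and let $N$ be an integer with $2\le N\le1/\Delta$. Then some space of dimension at most $m$ has margin $G_\phi(\Delta)/\Delta$ on $N$ positions.

*Proof:* For nonconstant $x$, put $\hat x_k=(x_k-1)/(N-1)$ and $\check x_k=1-\hat x_k$. If $x_i>x_j$, let $\theta=\Delta(N-1)/(x_i-x_j)$, which is at most $1-\Delta$. Then $(\theta\hat x,\theta\check x)$ is an $(i,j)$-probe.

For each $i<j$, apply Lemma 2 to all these probes to obtain $f_{ij}$, and set $f_{ji}=-f_{ij}$. Let $v_{ij}=f_{ij}(\hat x)-f_{ij}(\check x)$. Replacing $x$ by $N+1-x$ exchanges $\hat x$ and $\check x$, so the required inequalities hold for both orders of the pair. The matrix $v$ is a fixed linear function of $\phi(\hat x)-\phi(\check x)$, and these differences lie in a space of dimension at most $m$. For constant $x$, take $v=0$. □

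### 5.2. Votes of Dimension $K-1$

**Theorem 1.** Let $\Delta\le1/K$.

(a) Every vote of dimension less than $K-1$ has guarantee $0$.

(b) Every vote of dimension $K-1$ has guarantee at most $\Delta/(K-1)$. Ranks attain this value.

(c) Let $K\ge4$. If a vote of dimension $K-1$ attains this value for all $\Delta\le1/K$, then on histograms with distinct entries it is an injective affine function of the rank vector.

*Proof:* Let $\rho=G_\phi(\Delta)/\Delta$, and suppose that $\rho>0$ and that the dimension is at most $K-1$. Take $V$ from Lemma 3 with $N=K$. Fix a directed cycle $\Gamma$ through all $K$ classes. Its $K$ edges satisfy a nontrivial relation

$$\sum_{e\in\Gamma}c_ev_e=0\qquad\text{for all }v\in V. \tag{1}$$

Every nonconstant pattern of signs on $\Gamma$ describes an acyclic orientation. It therefore comes from an ordering of the classes and is realized by some $v\in V$.

If $c$ had both signs or a zero entry, we could choose a nonconstant pattern that agrees with $c$ on its support. That would make (1) positive. So we may assume that every $c_e$ is positive. If $\dim V\le K-2$, there is a nontrivial relation with a zero entry, and this contradiction proves (a).

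Next let $e$ have the smallest coefficient. Order the classes so that $e$ is the only negative edge of $\Gamma$. The corresponding $v$ gives

$$c_e\ \ge\ -c_ev_e\ =\sum_{e'\ne e}c_{e'}v_{e'}\ \ge\ \rho\sum_{e'\ne e}c_{e'}\ \ge\ \rho(K-1)c_e. \tag{2}$$

Together with Proposition 2, this proves (b).

For (c), let $Y$ be a finite set of histograms with distinct entries that includes all $K!$ orderings. Suppose $y,y'\in Y$ satisfy $y_i>y_j$ and $y'_i<y'_j$. For small $\Delta$, suitable multiples of $y$ and $y'$ form an $(i,j)$-probe. Apply Lemma 2 to all such pairs, then rescale and shift. This gives scores $g_{ij}=-g_{ji}$ with oscillation at most $2(K-1)$ on $Y$, such that $g_{ij}(y)\ge1$ whenever $y_i>y_j$.

For oppositely ordered $y,y'\in Y$, put $v=(g(y)-g(y'))/(2(K-1))$. These matrices lie in the image $V$ of the linear part of $g$, and they have margin $\rho=1/(K-1)$. So (2) holds with equality on every cycle $\Gamma$ through all classes. All the $c_e$ are then equal, and (2) is an equality for every choice of $e$. There are three consequences.

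* The sum $\sum_{e\in\Gamma}g_e$ is constant on $Y$.
* If $i$ is immediately above $j$ in $y$, then $g_{ij}(y)-g_{ij}(y')=2$, so $g_{ij}(y)=1$.
* If $i$ is last and $j$ is first in $y$, then $g_{ij}(y')-g_{ij}(y)=2(K-1)$. So $g_{ij}(y)$ equals $\mu_{ij}=\min_Yg_{ij}$, and $\max_Yg_{ij}=\mu_{ij}+2(K-1)$.

Hence the constant sum on $\Gamma$ equals $K-1+\mu_e$ for each $e\in\Gamma$. Since $K\ge4$, we can choose an edge $(k,l)$ disjoint from $\{i,j\}$. It shares one such cycle with $(i,j)$ and another with $(j,i)$, so $\mu_{ij}=\mu_{ji}$. Also $\mu_{ji}=-\max_Yg_{ij}=-\mu_{ij}-2(K-1)$. Therefore $\mu_{ij}=-(K-1)$, and $g$ sums to zero on every cycle through all classes.

Fix a class $z$ and a cycle $\Gamma'$ through the other $K-1$ classes. Inserting $z$ into an edge $(i,j)$ of $\Gamma'$ gives

$$\sum_{e\in\Gamma'}g_e+g_{iz}+g_{zj}-g_{ij}=0 .$$

Summing over the edges of $\Gamma'$ gives $(K-2)\sum_{e\in\Gamma'}g_e=0$. Thus $g_{ij}=g_{iz}+g_{zj}$ for all distinct $i,j,z$. Adjacent classes have $g_{ij}=1$, so $g_{ij}=r_i-r_j$ on $Y$.

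The rank vector is therefore an affine function of $\phi$ on $Y$. The rank vectors affinely span $K-1$ dimensions, so this function has an affine inverse. The inverse is determined by its values on the $K!$ rank vectors, and so it does not change when $Y$ is enlarged. This proves (c). □

### 5.3. Votes of Any Dimension

A single cycle yields no relation once $m\ge K$. We replace it with a random hierarchy of cycles. The idea is that a low-dimensional space must be nearly additive along these cycles. The entries of $v$ then shrink by half, on average, at each level of the hierarchy, until the dimension catches up with the number of pairs that remain.

We need the reweighting lemma of Cohen et al. [2, Lemma 1], in the following form. *Let $W\subseteq\mathbb R^E$ have dimension at most $m$, and let $\tau>0$. There is a $w\in[0,1]^E$ with at most $m/\tau$ entries different from 1, such that the orthogonal projector onto $\{(w_eu_e)_e:u\in W\}$ has all diagonal entries at most $\tau$.* The use of a projection together with moment bounds also has a precedent in Malykhin's work on the rigidity of Rademacher chaos [11]. The split of pairwise data into additive and cyclic parts is familiar from [8].

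**Lemma 4.** There is an absolute constant $c\in(0,1)$ with the following property. Let $T\ge1$ be an integer, and let $V$ have dimension at most $m$ and margin $\rho$ on $2^{T+3}-4$ positions. If $m2^TT^2\le cK^2$, then $\rho\le6\cdot2^{-T}$.

*Proof:* Assume $\rho>0$.

**Random positions.** A *window* of height $k$ is an interval $[l,r]$ of $2^{k+3}-4$ positions, with $l$ odd and $r$ even. Its four *ends* are $l,l+1,r-1,r$. For $k\ge1$, its other positions split into two child windows of height $k-1$. The set of all positions is the root window, of height $T$.

Split the classes into sets $A$ and $B$ of nearly equal size, so that $n=|A||B|\ge K^2/5$. Classes in $A$ will take odd positions, and classes in $B$ will take even ones. Each class descends independently from the root. In a window of height $k$, it stops at each of the two ends of its own parity with probability

$$\alpha_k=\frac1{2(k+1)^2}.$$

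Otherwise it enters a uniformly chosen child. Since $\alpha_0=1/2$, every class stops.

Let $x$ be the resulting vector of positions, and choose a corresponding $v\in V$. We use only the entries $e=(i,j)\in A\times B$. For these, $x_i\ne x_j$, and

$$u_e:=\operatorname{sign}(x_i-x_j)\,v_e\in[\rho,1].$$

Let $p_k$ be the probability that a class enters a given window of height $k$. Since $\prod_{k\ge1}(1-2\alpha_k)=1/2$, we have $2^{k-T-1}\le p_k\le2^{k-T}$. Let $E_k\subseteq A\times B$ be the set of pairs that enter a common window of height $k$. Then $\mathbb E|E_k|=np_k^2\,2^{T-k}$.

Let $\mathcal F_k$ record the descents up to arrival at height $k$. Given $\mathcal F_k$, the positions are independent. For a position $a$ in a window of height $k$, let $\nu(a)>0$ be the probability that a class of the right parity stops at $a$, given that it entered the window. Thus $\nu$ sums to 1 over the odd positions of the window and also over the even ones.

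**Weights.** Put

$$q=T+1,\qquad \delta_k=\frac1{(k+2)^2},\qquad R_k=\frac4{\alpha_k^2},\qquad \tau_k=\Big(\frac{\delta_k}{8qR_k}\Big)^2 .$$

Start with $w^{T+1}\equiv1$. For $k=T,\dots,0$, apply the reweighting lemma with $\tau_k$ to the space $\{(w^{k+1}_ev'_e)_{e\in E_k}:v'\in V\}$, and multiply the old weights by the new ones. This gives $\mathcal F_k$-measurable weights $0\le w^k\le w^{k+1}$ on $E_k$ that differ from $w^{k+1}$ on at most $m/\tau_k$ pairs. The projector $\Pi$ onto $\{(w^k_ev'_e)_{e\in E_k}:v'\in V\}$ has diagonal entries at most $\tau_k$. Define

$$M_k=\frac1{np_k^2}\,\mathbb E\sum_{e\in E_k}w_e^ku_e .$$

We will bound $M_0$ from above and from below.

**Routes.** A *route* in a window $[l,r]$ is an increasing sequence of positions from $l$ to $r$ with alternating parities. Fix a distribution on routes, the same in every window of height $k$ up to translation. For odd $a$ and even $b$, let $F(a,b)$ be the probability that $a$ and $b$ are consecutive on the route, in either order. Define

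$$L_k(F)=\frac1{np_k^2}\,\mathbb E\sum_{e=(i,j)\in E_k}w_e^ku_e\,\frac{F(x_i,x_j)}{\nu(x_i)\nu(x_j)} .$$

Let $F^\circ$ correspond to the direct route $l,r$, and put $S_k=L_k(F^\circ)$. Since $u_e\le1$, we have $S_T\le1$. We claim that

$$F(a,b)\le R_k\,\nu(a)\nu(b)\ \text{ for all }a,b\quad\Longrightarrow\quad L_k(F)\le S_k+\delta_k(M_k+1). \tag{3}$$

To prove the claim, set

$$\psi(a,b)=\operatorname{sign}(a-b)\,\frac{F(a,b)-F^\circ(a,b)}{\nu(a)\nu(b)} .$$

Then $|\psi|\le R_k$. Every route carries one unit of flow from $l$ to $r$, so the difference of two routes has zero net flow at each position. This says that

$$\sum_a\nu(a)\psi(a,b)=0\ \text{ for each }b,\qquad\sum_b\nu(b)\psi(a,b)=0\ \text{ for each }a. \tag{4}$$

Let $\xi_{(i,j)}=\psi(x_i,x_j)$ for $(i,j)\in E_k$, and let $z=\Pi\xi$. The vector $(w_e^kv_e)_e$ lies in the range of $\Pi$ for every $x$. Therefore

$$L_k(F)-S_k=\frac1{np_k^2}\,\mathbb E\sum_{e\in E_k}w_e^kv_e\xi_e=\frac1{np_k^2}\,\mathbb E\sum_{e\in E_k}w_e^kv_ez_e . \tag{5}$$

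Condition on $\mathcal F_k$, which fixes $\Pi$. For independent centered variables $X_i$, symmetrization and the inequalities of Khintchine and Minkowski give

$$\Big\|\sum_iX_i\Big\|_q^2\le4q\,\Big\|\sum_iX_i^2\Big\|_{q/2}\le4q\sum_i\|X_i\|_q^2 .$$

Write $z_e=\sum_{i\in A}X_i$, where $X_i=\sum_{j:(i,j)\in E_k}\Pi_{e,(i,j)}\psi(x_i,x_j)$. By (4), the $X_i$ are independent and centered given the positions of $B$. Apply the first inequality conditionally, integrate over those positions, and then apply the second. Given $x_i$, the terms of $X_i$ are also independent and centered, so the same bound applies to each $X_i$. We obtain

$$\|z_e\|_q^2\le(4q)^2R_k^2\sum_{e'}\Pi_{ee'}^2=(4q)^2R_k^2\,\Pi_{ee}\le(\delta_k/2)^2 .$$

Now $|z_e|\le\delta_k+\delta_k(|z_e|/\delta_k)^q$, and $w_e^k|v_e|=w_e^ku_e\le1$. Hence (5) is at most $\delta_kM_k+\delta_k2^{-q}2^{T-k}$. This proves (3).

**Upper bound on $M_0$.** We apply (3) to two kinds of route.

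For the first, draw an odd and an even position independently from $\nu$, and call the smaller $a$ and the larger $b$. Use the route $l,a,b,r$ with repeats removed. Insert $l+1$ before $a$ if $a$ is odd and $a>l$. Insert $r-1$ after $b$ if $b$ is even and $b<r$.

The two drawn positions are always consecutive, so $F\ge\nu\otimes\nu$ and $L_k(F)\ge M_k$. A position can lie on the route only if it is an end or was drawn. The ends have $\nu=\alpha_k$ and the two draws are independent, so $F\le\alpha_k^{-2}\,\nu\otimes\nu$. Thus (3) gives

$$M_k\le S_k+\delta_k(M_k+1). \tag{6}$$

For the second, let $k\ge1$ and let the children be $[l_0,r_0]$ and $[l_1,r_1]$. Use the fixed route

$$l,\ l+1,\ l_0,\ r_0,\ l_1,\ r_1,\ r-1,\ r .$$

The ends of the children have $\nu=\alpha_{k-1}(1-2\alpha_k)/2=\alpha_k(k+2)/(2k)\ge\alpha_k/2$, so (3) applies. All terms of $L_k(F)$ are nonnegative. Keep only those of the steps $(l_0,r_0)$ and $(l_1,r_1)$. At these positions $p_k\nu=p_{k-1}\alpha_{k-1}$, and $w^{k-1}\le w^k$. So the retained terms sum to at least $S_{k-1}$, and

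$$S_{k-1}\le S_k+\delta_k(M_k+1). \tag{7}$$

By (6) and (7), $M_k+1$ and $S_{k-1}+1$ are each at most $(S_k+1)/(1-\delta_k)$. Since $S_T\le1$ and $\prod_{k\ge0}(1-\delta_k)=1/2$, we conclude that $M_0\le3$.

**Lower bound on $M_0$.** Each pair in $E_0$ whose weight was never reduced contributes at least $\rho$. A pair whose weight was reduced at height $k$ lies in $E_0$ with probability $2^k(p_0/p_k)^2$, given $\mathcal F_k$. Therefore

$$M_0\ \ge\ \rho\Big(2^T-\sum_{k=0}^T\frac{m\,2^k}{\tau_k\,np_k^2}\Big)\ \ge\ \rho\,2^T\Big(1-\frac{4m2^T}{n}\sum_{k=0}^T\frac{2^{-k}}{\tau_k}\Big).$$

Here $1/\tau_k=2^{14}(T+1)^2(k+1)^8(k+2)^4$, so the last sum is at most an absolute constant times $T^2$. For small enough $c$, the last bracket is at least $1/2$. Hence $\rho\,2^{T-1}\le3$. □

**Theorem 2.** Let $K-1\le m\le\binom K2$ and $0<\Delta\le1$. Let $G^*$ be the supremum of $G_\phi(\Delta)$ over all votes of dimension at most $m$. For an absolute constant $C$,

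$$\max\Big\{\frac m{4K^2},\ \frac\Delta{\log(K+1)}\Big\}\ \le\ \frac{G^*}{\Delta}\ \le\ C\Big(\frac m{K^2}\log^2\frac{K^2}m+\Delta\Big).$$

*Proof:* The lower bound is Proposition 2. For the upper bound, we show that any space of dimension at most $m$ with margin $\rho$ on $N\ge2$ positions satisfies

$$\rho=O\Big(\frac m{K^2}\log^2\frac{K^2}m+\frac1N\Big). \tag{8}$$

Let $T\ge1$ be the largest integer with $2^{T+3}\le N$ and $m2^TT^2\le cK^2$. If there is none, then $N<16$ or $m/K^2>c/2$, and (8) follows from $\rho\le1$ and $K^2/m\ge2$. Otherwise $T+1$ violates one of the two conditions, so

$$2^{-T}<\frac{16}N\qquad\text{or}\qquad 2^{-T}<\frac{2(T+1)^2m}{cK^2}.$$

Since $T\le\log_2(K^2/m)$, Lemma 4 gives (8).

For $\Delta\le1/2$, apply (8) to the space from Lemma 3 with $N=\lfloor1/\Delta\rfloor$. For $\Delta>1/2$, use $G^*\le\Delta$. □

The two bounds differ by a factor $O(\log^2K)$. When $\Delta\le m/K^2$, block ranks are optimal to within $O(\log^2(K^2/m))$. In particular, a vote that retains a fixed fraction of every separation must have dimension $\Omega(K^2)$.

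The same argument applies to elections. Let a *tally* assign an arbitrary vector in $\mathbb R^m$ to each ranking of $K$ candidates, and let $0<\delta<1/2$. Say that it *detects $(1-\delta)$-majorities* if, for all $i\ne j$, a distribution of ballots in which a share of at least $1-\delta$ prefers $i$ to $j$ never has the same mean tally as one in which such a share prefers $j$ to $i$.

**Corollary 1.** A tally that detects $(1-\delta)$-majorities has $m=\Omega(\delta K^2/\log^2(1/\delta))$.

*Proof:* We may assume $m\le\binom K2$. For $i<j$, the two sets of mean tallies are disjoint, compact and convex. Separate them by an affine function $f_{ij}$, scaled to have minimum 0 and maximum 1 over the rankings. Suppose ranking $\sigma$ prefers $i$ to $j$ and ranking $\sigma'$ prefers $j$ to $i$. Mixing them with a minimizer and a maximizer, respectively, gives $(1-\delta)f_{ij}(\sigma)>(1-\delta)f_{ij}(\sigma')+\delta$.

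Put $f_{ji}=-f_{ij}$. Given $x$, break ties to obtain a ranking $\sigma$, and let $v=f(\sigma)-f(\text{reverse of }\sigma)$. These matrices lie in a space of dimension at most $m$, which has margin $\delta$ on any number of positions. Let $N\to\infty$ in (8) and solve for $m$. □

## 6. Conclusion

We have treated the vote of an evidence tree as an object to be optimized. Under worst-case clutter and for separations at most $1/K$, ranks are the best possible vote of the same size as the class histogram. For longer votes, the better of block ranks and log evidence is optimal up to logarithmic factors.

The results concern fixed functions of exact, normalized histograms. They do not cover votes that use raw counts or are tailored to a particular problem, and they do not predict accuracy on any given image collection. We have not removed the logarithmic gap in Theorem 2, and its constant is large. It would also be useful to know how ranks should be softened when each leaf holds only a few training descriptors.

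## References

[1] E. Baharad and S. Nitzan. The Borda rule, Condorcet consistency and Condorcet stability. *Economic Theory*, 22:685–688, 2003.

[2] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015. arXiv:1408.5099.

[3] Z. Daugherty, A. K. Eustis, G. Minton, and M. E. Orrison. Voting, the symmetric group, and representation theory. *Amer. Math. Monthly*, 116, 2009. arXiv:0712.2837.

[4] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[5] J. Greenberg. Consistent majority rules over compact sets of alternatives. *Econometrica*, 47:627–636, 1979.

[6] T. K. Ho, J. J. Hull, and S. N. Srihari. Decision combination in multiple classifier systems. *IEEE TPAMI*, 16(1):66–75, 1994.

[7] P. J. Huber. A robust version of the probability ratio test. *Annals of Math. Stat.*, 36:1753–1758, 1965.

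[8] X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Math. Programming*, 127:203–244, 2011.

[9] G. Kamath, A. F. Pour, M. Regehr, and D. P. Woodruff. Query-efficient locally private hypothesis selection via the Scheffé graph. In *NeurIPS*, 2025. arXiv:2509.16180.

[10] J. Kittler, M. Hatef, R. P. W. Duin, and J. Matas. On combining classifiers. *IEEE TPAMI*, 20(3):226–239, 1998.

[11] Y. Malykhin. Widths and rigidity. arXiv:2205.03453, 2022.

[12] G. Martínez-Muñoz, W. Zhang, N. Payet, S. Todorovic, N. Larios, A. Yamamuro, D. Lytle, A. Moldenke, E. Mortensen, R. Paasch, L. Shapiro, and T. G. Dietterich. Dictionary-free categorization of very similar objects via stacked evidence trees. In *CVPR*, 2009.

[13] H. P. Young. An axiomatization of Borda's rule. *J. Economic Theory*, 9:43–52, 1974.
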